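# Every convergent stationary splitting method has a convergent proximal-proximal version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pong's proximal-proximal gradient algorithm arises from the proximal gradient algorithm when the proximal mapping of a composite function $P(\mathcal Mz-b)$ is replaced by one warm-started step on the dual subproblem. We ask which other algorithms tolerate this replacement. We prove that it is tolerated by every splitting method that has constant coefficients, calls each operator once per iteration, and converges on all solvable finite dimensional monotone inclusions. No nonexpansiveness, Lyapunov function or rate is assumed, and the parameters of the method are left unchanged. The primal and dual sequences of the resulting algorithm converge, with an $O(1/N)$ ergodic rate. The replacement can also be nested to any depth. Examples show that the constant in the inner stepsize bound is optimal, and that the result fails for periodic coefficients and for methods that converge only on optimization problems.

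## 1 Introduction

This paper concerns first-order methods for problems of the form

$$
v_{\rm opt}:=\min_{z\in\mathcal Z}\ F(z):=\sum_{j\in I_f}h_j(z)+\sum_{j\in I_b}P_j(\mathcal M_jz-b_j). \tag{1}
$$

The sets $I_f$ and $I_b$ partition $\{1,\dots,m\}$. Each $h_j$ is convex with an $L_j$-Lipschitz gradient, $L_j>0$. Each $P_j$ is a proper closed convex function with inexpensive proximal mappings, and $\mathcal M_j:\mathcal Z\to\mathcal Y_j$ is linear and nonzero. Our standing assumption is that the optimality system

$$
\bar y_j\in\partial P_j(\mathcal M_j\bar z-b_j)\ \ (j\in I_b),\qquad \sum_{j\in I_f}\nabla h_j(\bar z)+\sum_{j\in I_b}\mathcal M_j^*\bar y_j=0 \tag{2}
$$

has a solution. Total variation, fused lasso and Hankel nuclear norm models are of this type.

A splitting method applied to (1) asks for the proximal mapping of $\beta P(\mathcal M\cdot-b)$ at some point $v$, and this rarely has a closed form. The proximal-proximal gradient (PPG) algorithm of Pong [20] uses instead the point $p$ given by

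$$
y^+={\rm prox}_{\tau^{-1}P^*}\Big(y+\tau^{-1}\big(\mathcal M(v-\beta\mathcal M^*y)-b\big)\Big),\qquad p=v-\beta\mathcal M^*y^+. \tag{3}
$$

This is one proximal gradient step on the dual of the subproblem, started at the previous dual iterate. No accuracy is enforced. Nevertheless, the proximal gradient algorithm converges after this replacement for all its usual stepsizes. The unrelaxed form of the PPG algorithm was also found in [7, 16].

Pong observes that the proximal alternating direction method of multipliers (ADMM) is related to the ADMM in a similar way; see [10] for its convergence. Many other methods that separate $P$ from $\mathcal M$ are now known, including those of [5, 22, 25] and the methods with minimal lifting in [3, 24]; see [8] for a survey. Chen and Loris [6] allow several inner steps within the proximal gradient algorithm. Each of these results treats a given algorithm or parametrized family and exploits its structure, usually through an averaged operator. This leaves the following question.

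> *Does a splitting method need any special structure to tolerate the replacement (3), or is it enough that it converges?*

We show that convergence is enough. Take any method with constant coefficients and finite memory that calls each operator once per iteration and solves all monotone inclusions. Replace each of its proximal mappings by (3), with any $\tau>\beta\|\mathcal M\|^2$. Then the resulting algorithm solves (1); see Theorem 2. The class covered contains the Douglas–Rachford and Davis–Yin methods [9], the methods of [17, 21], and the whole family characterized in [1]. It also contains inertial and multistep methods, with any parameters for which they converge on monotone inclusions, whether or not they are averaged.

Section 1.1 fixes notation, and Section 2 defines the class of methods and explains the difficulty. Section 3 proves a convergence theorem for splitting methods with proximal terms. In Section 4 we deduce the main result and compare it with earlier work. Section 5 contains counterexamples, and Section 6 lists what remains open.

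### 1.1 Notations

All spaces are finite dimensional real Hilbert spaces, and real matrices act blockwise on tuples of vectors. We use the terminology and standard facts of monotone operator theory from [4]. We write $\mathbf 1\in\mathbb R^m$ for the vector of ones, $i$ for the imaginary unit, $\mathbb T$ for the unit circle, and ${\rm He}\,X:=(X+X^*)/2$.

A power series in $\zeta^{-1}$ acts on sequences by convolution with its coefficients. In particular $\delta:=1-\zeta^{-1}$ acts by $(\delta y)^t=y^t-y^{t-1}$. On $\mathbb T$ we have ${\rm Re}\,\delta=|\delta|^2/2$.

Let $\Gamma_q$ be the set of $q$th roots of unity other than $1$. Let $\mathcal K$ be the cone of functions on $\mathbb T$ of the form

$$
c_0+\sum_{k\ge1}c_k|1-\zeta^k|^2,\qquad c_k\ge0,\quad \sum_k c_k<\infty .
$$

The zeros of a nonzero member of $\mathcal K$ are $k$th roots of unity for a single $k$. Elements of $\mathcal K^m$ are viewed as diagonal matrix functions.

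## 2 Motivations

A *stationary splitting method* for the inclusion $0\in\sum_{j=1}^m\mathcal A_j(z)$ consists of real matrices $A,B,C,D$ and the recursion

$$
p^t=C\xi^t-Ds^t,\qquad \xi^{t+1}=A\xi^t-Bs^t, \tag{4}
$$

together with $s_j^t\in\mathcal A_j(p_j^t)$ for $j=1,\dots,m$. The state $\xi^t$ is a tuple of $n$ vectors, with $n$ arbitrary. The matrix $D$ is lower triangular, with $D_{jj}=\beta_j>0$ for $j\in I_b$ and $D_{jj}=0$ for $j\in I_f$. Thus, with

$$
v_j^t:=(C\xi^t)_j-\sum_{l<j}D_{jl}s_l^t, \tag{5}
$$

the method computes $p_j^t=(I+\beta_j\mathcal A_j)^{-1}v_j^t$ if $j\in I_b$, and evaluates $\mathcal A_j$ at $p_j^t=v_j^t$ if $j\in I_f$. This is the model of frugal splitting in [18, 21].

**Definition 1.** Fix constants $\bar L_j>0$, $j\in I_f$. The method is *convergent* if the sequences $\{p_j^t\}$ converge to a common zero of $\sum_j\mathcal A_j$ from every $\xi^0$, whenever the $\mathcal A_j$ are maximal monotone operators on a finite dimensional space, $\mathcal A_j$ is $1/\bar L_j$-cocoercive for $j\in I_f$, and a zero exists.

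Let $\Lambda$ be the diagonal matrix with entries $\Lambda_j=1/\bar L_j$ for $j\in I_f$ and $\Lambda_j=0$ for $j\in I_b$.

The optimality condition of the proximal mapping in (3) reads

$$
\mathcal Mp-b-\mathcal T(y^+-y)\in\partial P^*(y^+),\qquad \mathcal T:=\tau I-\beta\mathcal M\mathcal M^*. \tag{6}
$$

So (3) differs from an exact evaluation only by the term $\mathcal T(y^+-y)$. Suppose there are a symmetric matrix $\Sigma$ and $c>0$ such that

$$
\langle\xi^+,\Sigma\xi^+\rangle-\langle\xi,\Sigma\xi\rangle+c\|\xi^+-\xi\|^2+\langle s,p-\Lambda s\rangle\le0 \tag{7}
$$

for all $\xi$ and $s$, where $p=C\xi-Ds$ and $\xi^+=A\xi-Bs$. This is the inequality behind the usual Fejér monotonicity proofs, and the extra term in (6) telescopes when it is inserted there. However, a convergent method need not satisfy (7).

**Example 1.** The ADMM with multiplier stepsize $\gamma$ corresponds to

$$
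p_1^t=z^t-\beta(s_1^t+s_2^{t-1}),\quad p_2^t=z^t-\beta(s_1^t+s_2^t),\quad z^{t+1}=z^t-\gamma\beta(s_1^t+s_2^t).
$$

It is convergent for $0<\gamma<\frac{1+\sqrt5}2$, since the classical proof [12] uses only monotonicity. Take $s^t=(-1)^t(1,1)$ and $z^t=(-1)^t\gamma\beta$. Then the state changes sign at each step and $\langle s^t,p^t\rangle=2\beta(\gamma-1)$. Hence (7) fails for every $\gamma>1$.

The proof for the ADMM compares consecutive iterates with each other, and not only with a solution. For a general method we will compare iterates at all time lags. Suitable weights for these comparisons have to be extracted from Definition 1 alone.

## 3 Splitting methods with proximal terms

Throughout this section we fix a convergent stationary splitting method.

### 3.1 Choosing the weights

Put $G_0=D$ and $G_k=CA^{k-1}B$ for $k\ge1$. Then (4) gives

$$
p^t=CA^t\xi^0-\sum_{k=0}^tG_ks^{t-k}. \tag{8}
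$$

**Lemma 1.** *The matrices $CA^t$ converge geometrically to a matrix of the form $\mathbf 1c^T$. Moreover,*

$$
Z(\zeta):=\sum_{k\ge0}G_k\zeta^{-k}=\frac a\delta\mathbf 1\mathbf 1^T+R(\zeta),
$$

*where $a>0$, the coefficients $R_k$ of $R$ decay geometrically, and $R(1)$ maps $\mathbf 1^\perp$ into $\mathbb R\mathbf 1$.*

*Proof.* We test the method on the real line. Taking $\mathcal A_j=0$ shows that $CA^t\to\mathbf 1c^T$ for some $c$. The entries of $CA^t$ are linear recurrence sequences, so the convergence is geometric. Put $R_k=G_k-\mathbf 1c^TB$.

Next take constant operators $\mathcal A_j\equiv s_j$ with $s\perp\mathbf 1$, and $\xi^0=0$. Then
$$p^t=-(t+1)\mathbf 1c^TBs-R(1)s+o(1).$$
Hence $c^TB=a\mathbf 1^T$ for some $a\in\mathbb R$, and $R(1)s\in\mathbb R\mathbf 1$.

Finally take $\mathcal A_j(p)=\varepsilon(p-1)$ with $\varepsilon>0$ small, and $\xi^0=0$. Then $p^t\to\mathbf 1$. For $r>1$ let $x(r)=\delta(r)\sum_tr^{-t}(p^t-\mathbf 1)$. We have $x(r)\to0$ as $r\downarrow1$, and (8) gives $(I+\varepsilon Z(r))x(r)=-\mathbf 1$. This excludes $a=0$. It also yields

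$$
\big(1+\varepsilon a\,\omega(r)/\delta(r)\big)\mathbf 1^Tx(r)=-\omega(r),\qquad \omega(r):=\mathbf 1^T(I+\varepsilon R(r))^{-1}\mathbf 1 .
$$

For small $\varepsilon$ we have $\omega(r)\in[m/2,2m]$ for all $r>1$. If $a<0$, the first factor is positive at $r=2$ and tends to $-\infty$ as $r\downarrow1$. It then vanishes somewhere, which is impossible. ∎

Let $W:=Z+\Lambda$. The rational function $\det W$ tends to $\det(D+\Lambda)\ne0$ at infinity. We can therefore fix $r_0>1$ such that the annulus $1<|\zeta|<r_0$ contains no zero of $\det W$ and no eigenvalue of $A$.

The next lemma turns the failure of a family of inequalities into a divergent run of the method in a larger space. This device is adapted from Kharitenko and Scherer [14].

**Lemma 2.** *Let $q\ge2$ and $1<r<r_0$. Let $X_\zeta$, $\zeta\in\Gamma_q$, be Hermitian positive semidefinite $m\times m$ matrices, not all zero. Then there are $j$ and $1\le k\le q/2$ such that*

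$$
\varphi_{jk}(r):=\sum_{\zeta\in\Gamma_q}|1-\zeta^k|^2\,{\rm Re}\big(W(r\zeta)X_\zeta\big)_{jj}>0. \tag{9}
$$

*Proof.* Suppose not. By symmetry and periodicity, $\varphi_{jk}(r)\le0$ for all integers $k$. Averaging over a period gives $\psi_j:=\sum_\zeta{\rm Re}(W(r\zeta)X_\zeta)_{jj}\le0$.

Write $X_\zeta=S_\zeta S_\zeta^*$ and regard $\mathcal H=(\mathbb C^m)^{\Gamma_q}$ as a real Hilbert space. Define tuples $s^t,p^t,\xi^t$ of vectors in $\mathcal H$ whose $\zeta$-components are, respectively, the rows of

$$
(r\zeta)^tS_\zeta,\qquad -(r\zeta)^tZ(r\zeta)S_\zeta,\qquad -(r\zeta)^t(r\zeta I-A)^{-1}BS_\zeta .
$$

They satisfy (4). Put $\hat p^t=p^t-\Lambda s^t$. Since $|(r\zeta)^k-1|^2=(r^k-1)^2+r^k|1-\zeta^k|^2$, we have

$$
\begin{aligned}
\langle s_j^t,\hat p_j^t\rangle&=-r^{2t}\psi_j\ge0,\\
\langle s_j^{t+k}-s_j^t,\hat p_j^{t+k}-\hat p_j^t\rangle&=-r^{2t}\big((r^k-1)^2\psi_j+r^k\varphi_{jk}(r)\big)\ge0 .
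\end{aligned}
$$

Thus $(0,0)$ and the pairs $(\hat p_j^t,s_j^t)$ lie in the graph of a maximal monotone operator $\mathcal Q_j$. The operator $\mathcal A_j=(\mathcal Q_j^{-1}+\Lambda_jI)^{-1}$ is maximal monotone. For $j\in I_f$ it is everywhere defined and $1/\bar L_j$-cocoercive. Moreover $0\in\mathcal A_j(0)$ and $s_j^t\in\mathcal A_j(p_j^t)$.

We have constructed a run of the method, so $\{p^t\}$ converges. As $\|p^t\|=r^t\|p^0\|$, it follows that $p^0=0$. Then $\langle s_j^0,\hat p_j^0\rangle\ge0$ forces $\Lambda s^0=0$. Hence $W(r\zeta)S_\zeta=0$, and so $S_\zeta=0$, for all $\zeta$. This is a contradiction. ∎

**Lemma 3.** *There is a nonzero $\nu\in\mathcal K^m$ with ${\rm He}(\nu W)\succeq0$ on $\mathbb T\setminus\{1\}$.*

*Proof.* Apply the minimax theorem to (9), with $\sum_\zeta{\rm tr}X_\zeta=1$. It gives weights $c_{jk}\ge0$ of total sum $1$ such that $\nu_j^q=\sum_{k\le q/2}c_{jk}|1-\zeta^k|^2$ satisfies ${\rm He}(\nu^q(\zeta)W(r\zeta))\succ0$ on $\Gamma_q$. Letting $r\downarrow1$ along a subsequence, we obtain weights $c_{jk}^q$ of total sum $1$ with ${\rm He}(\nu^qW)\succeq0$ on $\Gamma_q$.

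Let $q\to\infty$ along a subsequence on which $c_{jk}^q\to\bar c_{jk}$ and $\sum_kc_{jk}^q\to\sigma_j$ for all $j,k$. By Fatou's lemma,

$$
\nu_j:=2\Big(\sigma_j-\sum_k\bar c_{jk}\Big)+\sum_k\bar c_{jk}|1-\zeta^k|^2
$$

belongs to $\mathcal K$. Also $\nu\neq0$, because $\sum_j\sigma_j=1$.

Consider the nonnegative measure with mass $\nu_j^q(\zeta)/q$ at each $\zeta\in\Gamma_q$. Its Fourier coefficient is $2\sum_kc_{jk}^q$ at $0$, and $-c_{jk}^q$ at $\pm k$ for $0<k<q/2$. These measures therefore converge weakly to $\nu_j(e^{i\theta})\,d\theta/2\pi$. Consequently $\int\phi\,{\rm Re}(v^*\nu Wv)\,d\theta\ge0$ for every $v\in\mathbb C^m$ and every continuous $\phi\ge0$ vanishing near $1$. The claim follows by continuity. ∎

The functions $\nu_j$ may vanish, in particular at the pole $\zeta=1$ of $W$. We will need weights that are positive there, because the constant $c_0$ is the weight of the comparison with a solution. The next lemma supplies the local information. Near $1$ we write $\zeta=e^{i\theta}$ and use the variable $x=(2/a)\tan(\theta/2)$.

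**Lemma 4.** *Let $\nu$ be as in Lemma 3. Then no $\nu_j$ vanishes identically, and $\nu_1(1)=\dots=\nu_m(1)$. Moreover, there is $g\in\mathbb R^m$ such that, for every $\varepsilon>0$ and all sufficiently small $x\ne0$,*

$$
{\rm He}\big((I+x^2{\rm diag}\,g)W\big)\succeq-\varepsilon x^2I .
$$

*Proof.* Since $a/\delta=a/2+1/(ix)$, we can write

$$
W=\frac1{ix}\mathbf 1\mathbf 1^T+V,\qquad V=V_0+ixV_1+x^2V_2+O(x^3),
$$

where $V_0=R(1)+\Lambda+\frac a2\mathbf 1\mathbf 1^T$, $V_1$ and $V_2$ are real. For $f\in\mathbb R^m$ let $D_f={\rm diag}f$, $J(f)=f\mathbf 1^T-\mathbf 1f^T$ and

$$
H(x,f):=2\,{\rm He}\big((I+xD_f)W\big)=V+V^*-iJ(f)+x(D_fV+V^*D_f). \tag{10}
$$

For small $x\neq0$, define $f=f(x)\perp\mathbf 1$ by $I+xD_f=m\nu/{\rm tr}\,\nu$. Then $xf$ is bounded and $H:=H(x,f(x))\succeq0$. The trace of $H$ is bounded by (10), so $H$ is bounded. Hence $J(f)$ is bounded, and so is $f=J(f)\mathbf 1/m$. Thus $m\nu/{\rm tr}\,\nu\to I$, which proves the first assertion.

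Let $H_0=V_0+V_0^T$. Taking entrywise real parts in $H\succeq0$ and letting $x\to0$ gives $H_0\succeq0$. Let $\Pi$ be the orthogonal projector onto $\ker H_0\subseteq\mathbb R^m$, and put
$$\Pi'=I-\Pi,\qquad S=x^{-1}\Pi+i\Pi'.$$
For $v\in\ker H_0$, (10) gives $Hv=-iJ(f)v+O(x)$ and $v^THv=2x\,v^TD_fV_0v+O(x^2)$. Since $\|Hv\|^2\le\|H\|\,v^THv$, we obtain

$$
(\mathbf 1^Tv)^2\|f\|^2+m(f^Tv)^2=\|J(f)v\|^2=O\big(x^2+|x|\,|v^TD_fV_0v|\big). \tag{11}
$$

We claim that $f=xg(x)+f''$ with $g(x)$ bounded, in such a way that for $E:=H(x,f)-H(x,xg(x))$ the matrix $S^*ES$ is bounded and has entrywise real part $O(x)$.

If some $v\in\ker H_0$ has $\mathbf 1^Tv\ne0$, then (11) gives $f=O(x)$, and we take $f''=0$.

Otherwise $\ker H_0\subseteq\mathbf 1^\perp$. For $v\in\ker H_0$, Lemma 1 gives $0=v^TV_0v=v^T\Lambda v$. Hence $\Lambda v=0$ and $V_0v\in\mathbb R\mathbf 1$. Therefore $v^TD_fV_0v=O(|f^Tv|)$, and (11) gives $\Pi f=O(x)$. Take $g(x)=\Pi f/x$ and $f''=\Pi'f$. Then $J(f'')\Pi=0$ and $\Pi D_{f''}V_0\Pi=0$. It follows that

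$$
\Pi E\Pi=ix^2E_1+O(x^3),\qquad \Pi E\Pi'=xE_2+O(x^2),\qquad \Pi'E\Pi'=iE_3+O(x),
$$

with $E_1,E_2,E_3$ real and bounded. This proves the claim.

Now put $H_1(g)=V_1-V_1^T-J(g)$ and $H_2(g)=V_2+V_2^T+D_gV_0+V_0^TD_g$. Uniformly for bounded $g$, we have $H(x,xg)=H_0+ixH_1(g)+x^2H_2(g)+O(x^3)$. Hence

$$
S^*H(x,xg)S=\frac ix\,\Pi H_1(g)\Pi+Q(g)+O(x), \tag{12}
$$

where $Q(g)=H_0+\Pi H_2(g)\Pi-\Pi H_1(g)\Pi'+\Pi'H_1(g)\Pi$ is real and symmetric.

Let $g$ be a cluster point of $g(x)$ as $x\to0$. By the claim and (12), the entrywise real part of $S^*HS\succeq0$ is $Q(g(x))+O(x)$. Thus $Q(g)\succeq0$. It also follows that $S^*HS$ has bounded trace and so is bounded. Then the claim and (12) force $\Pi H_1(g)\Pi=0$. For this fixed $g$,

$$
S^*\big(H(x,xg)+\varepsilon x^2I\big)S=Q(g)+\varepsilon\Pi+O(x).
$$

The matrix $Q(g)+\varepsilon\Pi$ is positive definite. Indeed, a null vector $v$ satisfies $\Pi v=0$ and $v^TH_0v=v^TQ(g)v=0$, so $v=0$. The second assertion follows. ∎

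We call $\eta\in\mathbb R$ *admissible* if there is $\mu\in\mathcal K^m$ with

$$
\mu(1)=I,\qquad {\rm He}\big(\mu(W+\eta\delta I)\big)\succeq0\quad\text{on }\mathbb T\setminus\{1\}. \tag{13}
$$

**Proposition 1.** *Every $\eta>0$ is admissible. If the method satisfies (7), then some $\eta<0$ is admissible.*

*Proof.* Let $\eta>0$ and $W_\eta=W+\eta\delta I$. Take $\nu$ and $g$ from Lemmas 3 and 4. Choose $q\ge2$ such that all zeros of all $\nu_j$ are $q$th roots of unity.

We first find $\nu_j'=\sum_{k\le q/2}c_{jk}|1-\zeta^k|^2$, $c_{jk}\ge0$, with ${\rm He}(\nu'W_\eta)\succ0$ on $\Gamma_q$. If there is no such $\nu'$, the minimax theorem gives matrices $X_\zeta\succeq0$, not all zero, such that for all $j$ and $k\le q/2$,

$$
\varphi_{jk}(1)+\frac\eta2\sum_{\zeta\in\Gamma_q}|1-\zeta^k|^2|\delta|^2(X_\zeta)_{jj}\le0 .
$$

If the last sum is positive, then $\varphi_{jk}(r)<0$ for $r$ near $1$. If it is zero, then the $j$th column of $X_\zeta$ vanishes whenever $\zeta^k\ne1$, so $\varphi_{jk}(r)=0$ for all $r$. There are finitely many pairs $(j,k)$, and we contradict Lemma 2.

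Next put $\nu_j''=1+\omega\nu_j'+c_j|1-\zeta^q|^2$. For large $\omega$ we have ${\rm He}(\nu''W_\eta)\succ0$ on $\Gamma_q$, whatever the $c_j$ are. Since $|1-\zeta^q|^2=q^2a^2x^2+O(x^4)$, we can choose $c_j\ge0$ and a common constant $g_0$ such that $\nu_j''=1+(g_j+g_0)x^2+O(x^4)$. Near $\zeta=1$ we then have

$$
{\rm He}(\nu''W_\eta)=(1+g_0x^2)\,{\rm He}\big((I+x^2D_g)W\big)+\tfrac12\eta a^2x^2I+O(x^3).
$$

By Lemma 4 this is positive definite for small $x\neq0$. Hence ${\rm He}(\nu''W_\eta)\succeq0$ on $U\setminus\{1\}$, for some open neighborhood $U$ of $\Gamma_q\cup\{1\}$.

On all of $\mathbb T\setminus\{1\}$ we have ${\rm He}(\nu W_\eta)\succeq\frac\eta2|\delta|^2\nu$, and the right side is uniformly positive definite on the compact set $\mathbb T\setminus U$. So $\mu=\nu''+\omega'\nu$ satisfies the inequality in (13) for large $\omega'$. The values $\mu_j(1)$ are equal and positive, and we divide by them.

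Finally, suppose that (7) holds. Let $\zeta\in\mathbb T\setminus\{1\}$ not be an eigenvalue of $A$, let $s\in\mathbb C^m$, and put $\xi=-(\zeta I-A)^{-1}Bs$. Then $\xi^+=\zeta\xi$, and (7) gives ${\rm Re}\,s^*Ws\ge c|\delta|^2\|\xi\|^2$.

Since $D+\Lambda$ is triangular with positive diagonal, there is a positive diagonal matrix $N$ with ${\rm He}(N(D+\Lambda))\succ0$. As $Ws=(D+\Lambda)s-C\xi$, there are $c',c''>0$ with ${\rm Re}\,s^*NWs\ge c'\|s\|^2-c''\|\xi\|^2$. Thus $\mu=I+(c/c'')|\delta|^2N$ satisfies
$${\rm He}(\mu W)\succeq(cc'/c'')|\delta|^2I.$$
By continuity this holds on all of $\mathbb T\setminus\{1\}$, and (13) follows for small negative $\eta$. ∎

### 3.2 Convergence

We now add proximal terms to the method. For $j\in I_b$, let $\mathcal G_j$ be a maximal monotone operator and $\mathcal T_j$ a self-adjoint linear map on $\mathcal Y_j$. We study sequences that satisfy (4) and, for $t\ge0$,

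$$
\begin{aligned}
&s_j^t=\nabla h_j(p_j^t)&&(j\in I_f),\\
&s_j^t=\mathcal M_j^*y_j^t,\quad u_j^t:=\mathcal M_jp_j^t-\mathcal T_j(y_j^t-y_j^{t-1})\in\mathcal G_j(y_j^t)&&(j\in I_b).
\end{aligned} \tag{14}
$$

The following assumption takes the place of (2).

**A1.** There is $(\bar z,\bar y)$ with $\mathcal M_j\bar z\in\mathcal G_j(\bar y_j)$ for $j\in I_b$ and $\sum_{I_f}\nabla h_j(\bar z)+\sum_{I_b}\mathcal M_j^*\bar y_j=0$.

We will use the Wiener–Hopf factorization [11, Section XVIII.3] in the following form. If $\phi$ is a symmetric probability distribution on the integers and $0\le\sigma<1$, then on $\mathbb T$

$$
1-\sigma\sum_k\phi_k\zeta^k=c\,\Big|1-\sum_{k\ge1}f_k\zeta^{-k}\Big|^2,\qquad\text{with } c>0,\ f_k\ge0,\ \sum_kf_k<1 .
$$

Hence each $\mu\in\mathcal K$ with $\mu(1)=1$ equals $|\Phi|^2$, where $\Phi=\sum_{k\ge0}\Phi_k\zeta^{-k}$ satisfies $\Phi(1)=1$ and $\Phi_k\le0$ for $k\ge1$. By the Neumann series, $1/\Phi$ is also a series in $\zeta^{-1}$ with summable coefficients.

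The next lemma is a finite horizon form of the classical positivity property of such multipliers [23, 26].

**Lemma 5.** *Let $\Phi$ be as above. Let $y^t,u^t$ vanish for $t<0$ and satisfy $\langle y^t-y^{t'},u^t-u^{t'}\rangle\ge0$ for all integers $t,t'$. Then for every $N\geq0$,*

$$
\sum_{t=0}^N\langle(\Phi y)^t,(\Phi u)^t\rangle\ge\sum_{t=0}^N\langle y^t,u^t\rangle\ge0 .
$$

*Proof.* The left side is $\sum_{t,t'=0}^N\Omega_{tt'}\langle y^t,u^{t'}\rangle$ for a symmetric matrix $\Omega$. For $k\ge1$,

$$
\Omega_{t,t+k}=\sum_{l=0}^{N-t-k}\Phi_l\Phi_{l+k}\le\sum_{l\ge0}\Phi_l\Phi_{l+k}\le0 .
$$

Here the omitted terms are nonnegative, and the full sum is the $k$th Fourier coefficient of $\mu$. The partial sums $S_l=\Phi_0+\dots+\Phi_l$ decrease to $1$, so the $t$th row sum of $\Omega$ is
$$\omega_t=\sum_{l=0}^{N-t}\Phi_lS_{t+l}\ge S_tS_{N-t}\ge1.$$
The left side therefore equals
$$\sum_t\omega_t\langle y^t,u^t\rangle+\sum_{t<t'}|\Omega_{tt'}|\langle y^t-y^{t'},u^t-u^{t'}\rangle,$$
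in which all inner products are nonnegative. ∎

**Theorem 1.** *Suppose that A1 holds. Let $\eta$ be admissible, and assume that*

1. *$\mathcal T_j-\eta\mathcal M_j\mathcal M_j^*\succ0$ for $j\in I_b$;*
2. *$1/L_j-1/\bar L_j>2\max\{\eta,0\}$ for $j\in I_f$.*

*Then for any sequences satisfying (4) and (14) there is a pair $(\bar z,\bar y)$ as in A1 such that $p_j^t\to\bar z$ for all $j$ and $y_j^t\to\bar y_j$ for $j\in I_b$.*

*Proof.* For $j\in I_f$, put $\mathcal M_j=I$, $y_j^t=s_j^t$ and $u_j^t=p_j^t-s_j^t/L_j$. Fix any $(\bar z,\bar y)$ as in A1. It determines constant values $\bar p=\mathbf 1\bar z$, $\bar s$, $\bar y$, $\bar u$ of the four sequences, with $\mathbf 1^T\bar s=0$. Let $p_e,s_e,y_e,u_e$ be the deviations from these values for $t\ge0$, extended by zero to $t<0$. By monotonicity of $\mathcal G_j$ and cocoercivity of $\nabla h_j$, Lemma 5 applies to each pair $(y_{e,j},u_{e,j})$.

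By (8) and Lemma 1, there are $w\in\mathcal Z$ and a summable sequence $\{d^t\}$ such that

$$
p_e^t=\mathbf 1w+d^t-(Zs_e)^t\qquad(t\ge0). \tag{15}
$$

Put
$$\rho=\|w\|+\sum_t\|d^t\|+\sum_{j\in I_b}\|y_j^{-1}-\bar y_j\|.$$
Below, $\kappa$ denotes constants that depend neither on the sequences, nor on $(\bar z,\bar y)$, nor on $N$. Steps 1 and 2 use only (14) and (15).

*Step 1: a positive convolution operator.* Factor $\mu_j=|\Phi_j|^2$ in (13). Let $\Phi$ be the diagonal matrix of these factors, and put $Y=\Phi(W+\eta\delta I)\Phi^{-1}$. On $\mathbb T\setminus\{1\}$ we have
$$\Phi^*({\rm He}\,Y)\Phi={\rm He}(\mu(W+\eta\delta I))\succeq0.$$

The variable $\lambda=(\zeta+1)/(\zeta-1)$ maps the exterior of the unit disc onto the right half-plane. Since $\Phi(1)=I$, we have $Y=\frac a2\lambda\mathbf 1\mathbf 1^T+o(|\lambda|)$ as $\lambda\to\infty$. For $v\in\mathbb C^m$, consider the harmonic function
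$${\rm Re}\,v^*Yv-\tfrac a2|\mathbf 1^Tv|^2\,{\rm Re}\,\lambda.$$
It is $o(|\lambda|)$, continuous up to the imaginary axis, and nonnegative on that axis. By the Phragmén–Lindelöf principle it is nonnegative. Hence ${\rm He}\,Y\succeq0$ for $|\zeta|>1$. Parseval's identity on $|\zeta|=r$, with $r\downarrow1$, now gives

$$
\sum_{t=-1}^N\langle\chi^t,(Y\chi)^t\rangle\ge0\quad\text{for all }N\text{ and all sequences }\{\chi^t\}_{t\ge-1}. \tag{16}
$$

*Step 2: a stability estimate.* A tilde denotes convolution with $\Phi$, so that $\tilde p=\Phi p_e$, and so on. We write $\approx$ between sequences whose difference has $\ell^1$ norm at most $\kappa\rho$.

Let $s'$ agree with $s_e$, except that it equals $-(am)^{-1}\mathbf 1w$ at $t=-1$. By (15) and Lemma 1, $p_e\approx-Zs'$. So for $\chi:=\Phi s'$,

$$
\chi\approx\tilde s,\qquad Y\chi\approx-\tilde p+\Lambda\tilde s+\eta\delta\tilde s .
$$

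Let $Q_N\ge0$ be the sum in (16) for this $\chi$, and let $\Theta_N=\max_{t\le N}(\|\tilde p^t\|+\|\tilde y^t\|)$. Then

$$
Q_N+\sum_j\sum_{t=0}^N\big\langle\tilde s_j^t,\ \tilde p_j^t-\Lambda_j\tilde s_j^t-\eta(\delta\tilde s_j)^t\big\rangle\le\kappa\rho(\rho+\Theta_N).
$$

For $j\in I_b$, (14) gives $\mathcal M_j\tilde p_j\approx\tilde u_j+\mathcal T_j\delta\tilde y_j$. Put $\mathcal T_j'=\mathcal T_j-\eta\mathcal M_j\mathcal M_j^*\succ0$. Up to an error of at most $\kappa\rho\Theta_N$, the $j$th sum equals

$$
\sum_{t=0}^N\langle\tilde y_j^t,\tilde u_j^t\rangle+\frac12\langle\tilde y_j^N,\mathcal T_j'\tilde y_j^N\rangle+\frac12\sum_{t=0}^N\langle(\delta\tilde y_j)^t,\mathcal T_j'(\delta\tilde y_j)^t\rangle .
$$

For $j\in I_f$, we use $0\le\sum_{t\le N}\langle\tilde y_j^t,(\delta\tilde y_j)^t\rangle\le2\sum_{t\le N}\|\tilde y_j^t\|^2$. The $j$th sum is then at least

$$
\sum_{t=0}^N\langle\tilde y_j^t,\tilde u_j^t\rangle+\Big(\frac1{L_j}-\frac1{\bar L_j}-2\max\{\eta,0\}\Big)\sum_{t=0}^N\|\tilde y_j^t\|^2 .
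$$

By Lemma 5, we conclude that

$$
Q_N+\|\tilde y^N\|^2+\sum_{t=0}^N\Big(\|(\delta\tilde y)^t\|^2+\langle y_e^t,u_e^t\rangle+\sum_{j\in I_f}\|\tilde y_j^t\|^2\Big)\le\kappa\rho(\rho+\Theta_N). \tag{17}
$$

It remains to bound $\tilde p^N$. Let $Y_0$ be the constant coefficient of $Y$, and let $o=(Y\chi)^N-Y_0\chi^N$, which does not depend on $\chi^N$. Replacing $\chi^N$ by an arbitrary $v$ in (16) gives $Q_{N-1}+\langle v,o\rangle+\langle v,Y_0v\rangle\ge0$. Taking for $v$ a small negative multiple of $o$, we get $\|o\|^2\le\kappa Q_{N-1}$. Hence

$$
\|\tilde p^N\|^2\le\kappa\big(Q_{N-1}+\|\tilde y^N\|^2+\|\tilde y^{N-1}\|^2+\rho^2\big).
$$

With (17) and $Q_{-1}\le\kappa\rho^2$, this yields $\Theta_N^2\le\kappa\rho(\rho+\Theta_N)$, that is, $\Theta_N\le\kappa\rho$. Since $\Phi^{-1}$ has summable coefficients,

$$
\begin{gathered}
\sup_t\big(\|p_e^t\|+\|y_e^t\|\big)\le\kappa\rho,\\
\sum_{t\ge0}\Big(\|(\delta y_e)^t\|^2+\langle y_e^t,u_e^t\rangle+\sum_{j\in I_f}\|s_{e,j}^t\|^2\Big)\le\kappa\rho^2 .
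\end{gathered} \tag{18}
$$

*Step 3: cluster points.* Rewrite (15) as

$$
p_e^t=\mathbf 1w^t+d^t-(Rs_e)^t,\qquad w^t:=w-a\sum_{k=0}^t\mathbf 1^Ts_e^k. \tag{19}
$$

By (18), $\{w^t\}$ is bounded and its second differences tend to zero. Its first differences then tend to zero as well, since otherwise they would stay close to a nonzero vector over arbitrarily long intervals. Thus $\mathbf 1^Ts^t\to0$.

Also $(Rs_e)^t-R(1)s_e^t\to0$, because $s_e$ is bounded and its differences tend to zero. Lemma 1 and (19) now give $p_j^t-p_l^t\to0$ for all $j,l$. The graphs of the $\mathcal G_j$ are closed, so by (14) every cluster point of $\{(p_1^t,y^t)\}$ satisfies the conditions in A1.

*Step 4: convergence.* Choose $(\bar z,\bar y)$ to be such a cluster point, attained along times $t_n$. Then $p_e^{t_n}\to0$, and $s_e^{t_n-k}\to0$ for each fixed $k$. Hence $w^{t_n}\to0$ by (19).

The sequences restarted at time $t_n+1$ satisfy (14). They also satisfy (15), with $w^{t_n}$ in place of $w$ and with

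$$
d_n^t=d^{t_n+1+t}-\sum_{k=0}^{t_n}R_{t+1+k}\,s_e^{t_n-k}
$$

in place of $d^t$. By dominated convergence, $\sum_t\|d_n^t\|\to0$. So the quantity $\rho$ of the restarted sequences tends to zero. The first bound in (18) shows that the whole sequence converges. ∎

## 4 The proximal-proximal version of a splitting method

We now apply a stationary splitting method to (1), with (3) in place of each resolvent.

> **Proximal-proximal version of the method $(A,B,C,D)$**
>
> **Step 0.** Choose $\xi^0$, and choose $y_j^{-1}\in\mathcal Y_j$ and $\tau_j>0$ for $j\in I_b$. Let $t=0$.
>
> **Step 1.** For $j=1,\dots,m$, compute $v_j^t$ by (5). If $j\in I_f$, let $p_j^t=v_j^t$ and $s_j^t=\nabla h_j(v_j^t)$. If $j\in I_b$, let
> $$y_j^t={\rm prox}_{\tau_j^{-1}P_j^*}\Big(y_j^{t-1}+\tau_j^{-1}\big(\mathcal M_j(v_j^t-\beta_j\mathcal M_j^*y_j^{t-1})-b_j\big)\Big),$$
> $$s_j^t=\mathcal M_j^*y_j^t,\qquad p_j^t=v_j^t-\beta_js_j^t.$$
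>
> **Step 2.** Let $\xi^{t+1}=A\xi^t-Bs^t$, increase $t$, and return to Step 1.

If $s_j^{t-1}$ is stored, an iteration uses each of $\nabla h_j$, ${\rm prox}_{\tau_j^{-1}P_j^*}$, $\mathcal M_j$ and $\mathcal M_j^*$ once. Our main result is the following.

**Theorem 2.** *Let a stationary splitting method be convergent with constants $\bar L_j>L_j$, $j\in I_f$, and let*
$$\tau_j>\beta_j\|\mathcal M_j\|^2\qquad(j\in I_b).$$
*Then, from any starting point, its proximal-proximal version satisfies $p_j^t\to\bar z$ for all $j$ and $y_j^t\to\bar y_j$ for $j\in I_b$, where $(\bar z,\bar y)$ solves (2). In particular, $\bar z$ solves (1).*

*If the method also satisfies (7), the same holds for $\tau_j\ge\beta_j\|\mathcal M_j\|^2$.*

*Proof.* By (6), the iterates satisfy (4) and (14) with $\mathcal G_j=\partial P_j^*+b_j$ and $\mathcal T_j=\tau_jI-\beta_j\mathcal M_j\mathcal M_j^*$. The conditions in A1 become (2).

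In the first case $\mathcal T_j\succ0$, so the two conditions of Theorem 1 hold for small $\eta>0$. In the second case they hold for every $\eta<0$. In both cases Proposition 1 provides an admissible $\eta$. ∎

**Remark 1.** An exact proximal mapping is the case $\mathcal M_j=I$, $\tau_j=\beta_j$. Under (7), exact and one-step evaluations can therefore be mixed. Without (7), the theorem requires $\tau_j>\beta_j$ for such a term, by an arbitrarily small amount.

Definition 1 involves no rate, but the proof of Theorem 1 yields one.

**Corollary 1.** *In the setting of Theorem 2, let*
$$z^N_{\rm av}=\frac1N\sum_{t<N}p_1^t,\qquad u^N_{j,\rm av}=\frac1N\sum_{t<N}(u_j^t-b_j)\quad(j\in I_b),$$
*with $u_j^t$ as in (14). Then $\|u^N_{j,\rm av}-(\mathcal M_jz^N_{\rm av}-b_j)\|=O(1/N)$ and*

$$
\Big|\sum_{j\in I_f}h_j(z^N_{\rm av})+\sum_{j\in I_b}P_j(u^N_{j,\rm av})-v_{\rm opt}\Big|=O(1/N).
$$

*If the $P_j$ are finite valued, then $F(z^N_{\rm av})-v_{\rm opt}=O(1/N)$.*

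*Proof.* Geometric decay of $R_k$ gives $\sum_{t<N}(Rs_e)^t=R(1)\sum_{t<N}s_e^t+O(1)$. Also $\mathbf 1^T\sum_{t<N}s_e^t$ is bounded, because $\{w^t\}$ is. By Lemma 1 and (19), the average of each $p_j^t$ is $z^N_{\rm av}+O(1/N)$. The proximal term in (14) telescopes, and the first claim follows.

For $j\in I_b$ we have $y_j^t\in\partial P_j(u_j^t-b_j)$, so

$$
0\le P_j(u_j^t-b_j)-P_j(\mathcal M_j\bar z-b_j)-\langle\bar y_j,u_{e,j}^t\rangle\le\langle y_{e,j}^t,u_{e,j}^t\rangle .
$$

For $j\in I_f$, similarly,

$$
0\le h_j(p_j^t)-h_j(\bar z)-\langle\bar s_j,p_{e,j}^t\rangle\le\langle y_{e,j}^t,u_{e,j}^t\rangle+\|s_{e,j}^t\|^2/L_j .
$$

The right sides are summable by (18). By Jensen's inequality, the middle expressions evaluated at the averages are nonnegative and $O(1/N)$. Their linear terms add up to $\langle\mathbf 1^T\bar s,z^N_{\rm av}-\bar z\rangle+O(1/N)=O(1/N)$. Finite convex functions are Lipschitz on bounded sets, and the remaining claims follow. ∎

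**Example 2.** The relaxed proximal gradient algorithm is
$$p_1=z,\qquad p_2=z-\beta(s_1+s_2),\qquad z^+=z-\gamma\beta(s_1+s_2).$$
Its proximal-proximal version is the PPG algorithm. The method is convergent for $0<\beta<2/\bar L_1$ and $0<\gamma<2-\beta\bar L_1/2$; see [4]. With $\Sigma=1/(2\gamma\beta)$ and $\sigma=s_1+s_2$, the left side of (7) without the term $c\|\xi^+-\xi\|^2$ equals

$$
\Big(\frac\gamma2-1\Big)\beta\sigma^2+\beta s_1\sigma-\frac{s_1^2}{\bar L_1}\le\frac\beta2\Big(\gamma-2+\frac{\beta\bar L_1}2\Big)\sigma^2 .
$$

So (7) holds. These parameter conditions are open in $\bar L_1$, and hence Theorem 2 contains [20, Theorem 3].

**Example 3.** The replacement can be applied inside itself. Suppose that the $j$th term of the objective is a function $f_0$ built from proper closed convex functions by

$$
f_{l-1}=f_l^*(\mathcal N_l\cdot-c_l),\qquad l=1,\dots,\ell,
$$

where the $\mathcal N_l$ are linear and only $f_\ell$ has inexpensive proximal mappings. Infimal convolutions of composite functions lead to such expressions. Choose stepsizes $\alpha_l>0$, and let $\alpha_0=\beta_j$ and $w_0=v_j^t$. Using (3) recursively gives

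$$
\begin{aligned}
w_l&=x_l^{t-1}+\alpha_l\big(\mathcal N_l(w_{l-1}-\alpha_{l-1}\mathcal N_l^*x_l^{t-1})-c_l\big)&&(l=1,\dots,\ell),\\
x_\ell^t&={\rm prox}_{\alpha_\ell f_\ell}(w_\ell),\qquad x_{l-1}^t=w_{l-1}-\alpha_{l-1}\mathcal N_l^*x_l^t&&(l=\ell,\dots,1),
\end{aligned}
$$

with outputs $p_j^t=x_0^t$ and $s_j^t=\mathcal N_1^*x_1^t$. Substitution shows that

$$
\frac{w_l-x_l^t}{\alpha_l}=\mathcal N_lx_{l-1}^t-c_l-\big(\alpha_l^{-1}I-\alpha_{l-1}\mathcal N_l\mathcal N_l^*\big)(x_l^t-x_l^{t-1}).
$$

The left side equals $\mathcal N_{l+1}^*x_{l+1}^t$ for $l<\ell$, and belongs to $\partial f_\ell(x_\ell^t)$ for $l=\ell$. This is (14) with $y_j=(x_1,\dots,x_\ell)$, $\mathcal M_jz=(\mathcal N_1z,0,\dots,0)$ and a block diagonal $\mathcal T_j$. The operator $\mathcal G_j$ is the sum of a constant, a skew linear map and $\partial f_\ell$ in the last block, so it is maximal monotone.

Under A1 and $\bar L_j>L_j$, Theorem 1 therefore gives convergence for every convergent method and every depth, provided only that

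$$
\alpha_{l-1}\alpha_l\|\mathcal N_l\|^2<1\qquad(l=1,\dots,\ell).
$$

At the limit, downward induction gives $\mathcal N_l^*\bar x_l\in\partial f_{l-1}(\bar x_{l-1})$. Thus $\bar s_j\in\partial f_0(\bar z)$, and $\bar z$ is optimal.

**Relationship with product space constructions.** Step (3) is an exact resolvent of a primal-dual operator on $\mathcal Z\times\mathcal Y$ in a block diagonal metric; see [8, 22], and [19] for a related reduction. One can therefore obtain a convergent algorithm by running a given method on the product space. The inner step then starts from a point generated by a dual copy of the outer recursion. For the unrelaxed forward-backward and Davis–Yin methods this point is the previous dual iterate, so those cases of Theorem 2 are known. In general it is a different point, already for the PPG algorithm with $\gamma\ne1$. Theorem 2 shows that the previous dual iterate always suffices.

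**Relationship with absolute stability theory.** The members of $\mathcal K$ are the symmetric Zames–Falb multipliers [23, 26]. Such multipliers were brought into the analysis of optimization algorithms in [15], and factoring them to obtain a passive system is classical. Kharitenko and Scherer [14] proved that they are necessary for dimension-free robust stability of a stable linear system with one slope-restricted nonlinearity. Lemmas 2 and 3 follow their idea. Their theorem does not apply here, since a splitting method has a pole at $\zeta=1$, several set-valued operators and no stability margin. In our argument the margin comes from the replacement itself, through $\mathcal T_j\succ0$.

## 5 Counterexamples

In all three examples $m=1$, $\mathcal Z=\mathbb R$, $\mathcal M=1$, $b=0$, and $P$ is the indicator function of $\{0\}$. Step (3) becomes

$$
y^t=y^{t-1}+\frac{v^t-\beta y^{t-1}}\tau,\qquad p^t=v^t-\beta y^t=\varrho\,(v^t-\beta y^{t-1}),\qquad \varrho:=1-\frac\beta\tau .
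$$

### 5.1 The bound on $\tau$ cannot be lowered

The relaxed proximal point method, $v^t=z^t$ and $z^{t+1}=z^t-\gamma\beta s^t$, is convergent for $0<\gamma<2$. The iteration matrix of its proximal-proximal version has trace $2-(1+\gamma)\beta/\tau$ and determinant $1-\beta/\tau$. Its characteristic polynomial takes the value $4-(2+\gamma)\beta/\tau$ at $-1$. So there is an eigenvalue below $-1$ if $\tau<(2+\gamma)\beta/4$, a threshold due to He, Ma and Yuan [13]. For every $\tau<\beta$, this happens for some $\gamma<2$.

### 5.2 Convergence on optimization problems is not enough

The inertial proximal point method, $v^t=p^{t-1}+\alpha(p^{t-1}-p^{t-2})$, converges on every solvable convex minimization problem when $0\le\alpha<1$; see [2]. Since $\beta y^{t-1}=v^{t-1}-p^{t-1}$, its proximal-proximal version satisfies

$$
p^t=\varrho\big((2+\alpha)p^{t-1}-(1+2\alpha)p^{t-2}+\alpha p^{t-3}\big).
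$$

The characteristic polynomial $\pi$ satisfies $\pi(0)=-\varrho\alpha$ and $\pi(\varrho\alpha)=\varrho\alpha(1-\varrho)(2\alpha\varrho-1)$. If $2\alpha\varrho>1$, it has a root in $(0,\varrho\alpha)$. The product of the three roots is $\varrho\alpha$, so another root has modulus greater than $1$. Thus for every $\alpha>1/2$ and all large $\tau$ there are unbounded iterates. One may take $\alpha=3/4$ and $\tau=4\beta$.

### 5.3 The coefficients cannot be periodic

The proximal point method, $v^t=p^{t-1}$, converges on every solvable monotone inclusion for any periodic sequence of positive stepsizes [4]. Take twelve steps with $\beta=\varepsilon$ followed by one with $\beta=1$, and let $\tau=2$ throughout. Then $\tau>\beta\|\mathcal M\|^2$ at every step. As $\varepsilon\to0$, the map of $(p,y)$ over one period tends to

$$
\frac12\begin{pmatrix}-5&-1\\7&1\end{pmatrix},
$$

which has the eigenvalue $-1-1/\sqrt2$. So for small $\varepsilon>0$ the proximal-proximal version has unbounded iterates.

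## 6 Concluding remarks

The convergence of the PPG algorithm does not depend on any special feature of the proximal gradient algorithm. One warm-started dual step can replace the proximal mappings of composite terms in every convergent stationary splitting method, with no change to the outer parameters.

Three questions are left open. We do not know whether equality $\tau_j=\beta_j\|\mathcal M_j\|^2$ is allowed for convergent methods that violate (7). We have not treated methods that call an operator several times per iteration, such as extragradient methods. Finally, the weights in Proposition 1 are obtained by compactness, so the constant in Corollary 1 is not explicit for a general method.

## References

[1] A. Åkerman, E. Chenchene, P. Giselsson and E. Naldi. Splitting the forward-backward algorithm: a full characterization. arXiv:2504.10999 (2025).

[2] F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.* 38, pp. 1102–1119 (2000).

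[3] F. J. Aragón-Artacho, R. I. Boţ and D. Torregrosa-Belén. A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting. arXiv:2202.09665 (2022).

[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition (2017).

[5] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40, pp. 120–145 (2011).

[6] J. Chen and I. Loris. On starting and stopping criteria for nested primal-dual iterations. arXiv:1806.07677 (2018).

[7] P. Chen, J. Huang and X. Zhang. A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. *Inverse Probl.* 29, 025011 (2013).

[8] L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi. Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists. *SIAM Rev.* 65, pp. 375–435 (2023).

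[9] D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* 25, pp. 829–858 (2017).

[10] M. Fazel, T. K. Pong, D. Sun and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. *SIAM J. Matrix Anal. Appl.* 34, pp. 946–977 (2013).

[11] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 2nd edition (1971).

[12] M. Fortin and R. Glowinski. On decomposition-coordination methods using an augmented Lagrangian. In *Augmented Lagrangian Methods*. North-Holland (1983).

[13] B. He, F. Ma and X. Yuan. Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. *IMA J. Numer. Anal.* 40, pp. 1188–1216 (2020).

[14] A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992 (2022).

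[15] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, pp. 57–95 (2016).

[16] I. Loris and C. Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Probl.* 27, 125007 (2011).

[17] Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. arXiv:2108.02897 (2021).

[18] M. Morin, S. Banert and P. Giselsson. Frugal splitting operators: representation, minimal lifting, and convergence. arXiv:2206.11177 (2022).

[19] D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.* 179, pp. 85–108 (2020).

[20] T. K. Pong. The proximal-proximal gradient algorithm. arXiv:1305.4704 (2013).

[21] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.* 182, pp. 233–273 (2020).

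[22] A. Salim, L. Condat, K. Mishchenko and P. Richtárik. Dualize, split, randomize: toward fast nonsmooth optimization algorithms. *J. Optim. Theory Appl.* 195, pp. 102–130 (2022).

[23] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control* 13, pp. 539–549 (1968).

[24] F. Xue and H. Zhang. A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees. arXiv:2607.18932 (2026).

[25] M. Yan. A new primal-dual algorithm for minimizing the sum of three functions with a linear operator. *J. Sci. Comput.* 76, pp. 1698–1717 (2018).

[26] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, pp. 89–108 (1968).
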